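\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathtools}
\usepackage{hyperref}
\usepackage{indentfirst}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{main}{Main Theorem}
\newtheorem*{corollary}{Corollary}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title{Tomaszewski's problem for partial sums,\\forward and backward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Attach independent random signs to real numbers $v_1, \dots, v_n$ whose squares have sum at most~$1$.
Keller and Klein (2022) proved that the total lies in $[-1,1]$ with probability at least~$\frac12$.
We ask for the probability that \emph{every partial sum} lies in $[-1,1]$.
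For a fixed order of the terms, it can be arbitrarily small.
We prove that the probabilities for an order and for its reverse always add up to at least~$\frac12$.
Hence a uniformly random order succeeds with probability at least~$\frac14$.
Both constants are best possible.
\end{abstract}

\section{Introduction}

Take real weights $v_1, \dots, v_n$ with $\sum v_i^2 \le 1$, and form $S = \pm v_1 \pm \dots \pm v_n$.
Tomaszewski's problem, recorded by Guy~\cite{Guy}, was to show that $\abs{S} \le 1$ for at least half of the choices of signs.

Holzman and Kleitman~\cite{HK} obtained the fraction~$\frac38$, even for the strict inequality $\abs{S}<1$ when all $\abs{v_i}<1$.
Boppana and Holzman~\cite{BH} reached $\frac{13}{32}$, and Boppana, Hendriks, and van Zuijlen~\cite{BHZ} reached $0.427685$.
Keller and Klein~\cite{KK} settled the problem; their paper gives a fuller history.

The proofs in \cite{BH} and~\cite{BHZ} build on an idea from Ben-Tal, Nemirovski, and Roos~\cite{BNR}.
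They put the weights in a special order and follow the walk of partial sums until it is in danger of leaving $[-1,1]$.
From then on they look only at where the walk ends.
This suggests a question: how often does the walk never leave $[-1,1]$ at all, and how much does the order matter?

The standard tools give nothing when $\sum v_i^2 = 1$.
Kolmogorov's inequality yields the lower bound~$0$, and so does L\'evy's inequality combined with the Keller--Klein theorem.
Indeed, for a fixed order there is no positive lower bound.
The closest work we know treats different questions.
Dvo\v{r}\'ak and Klein~\cite[Lemma~3.4]{DK} bound the probability of leaving from below when the variance exceeds~$1$.
Nazarov, Vasyunin, and Volberg~\cite{NVV} study one-sided tails of martingales with bounded square function.

We will show that an order and its reverse cannot both be bad, and we will find the exact constant.
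Let $a_1, \dots, a_n$ be independent random signs, each uniform on $\{-1,+1\}$.
Write $S_j = \sum_{i \le j} a_i v_i$, and define
\[
  P(v_1, \dots, v_n) = \Pr\bigl[\, \abs{S_j} < 1 \text{ for all } j \le n \,\bigr].
\]

\begin{main}
Suppose that $\sum_{i=1}^n v_i^2 \le 1$ and that $\abs{v_i} < 1$ for all~$i$. Then
\[
  P(v_1, \dots, v_n) + P(v_n, \dots, v_1) \ge \frac12 \, .
\]
Equality holds if and only if the nonzero $\abs{v_i}$ form the sequence
$(\frac12, \frac12, \frac12, \frac12)$ or $(\frac23, \frac13, \frac23)$.
\end{main}

For the final sum, closing the interval raises the best constant from $\frac38$ to~$\frac12$.
For the whole walk, it gains nothing.

\begin{corollary}
Suppose that $\sum_{i=1}^n v_i^2 \le 1$.
The probabilities that all partial sums lie in $[-1,1]$, for the given order and for its reverse, add up to at least~$\frac12$.
For a uniformly random order, independent of the signs, this probability is at least~$\frac14$.
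Neither constant can be increased.
\end{corollary}

\section{Proof of the reversal bound}

Until the proof of the Main Theorem, we assume that $0 < v_i < 1$ and $\sum v_i^2 = 1$.
Let $P$ and $P^*$ be the probabilities for the given order and for its reverse.
Let $u$ be a largest weight.
Let $A$ be the block of weights before~$u$, and $B$ the block after it.
We will use reflection when $u \ge \frac56$, and mainly trigonometric test functions when $u < \frac56$.

Our first lemma is a one-sided bound of the kind found in~\cite{NVV}.
We claim no novelty for it, but include the short proof.

\begin{lemma} \label{lemma:cubic}
Let $0 = Y_0, Y_1, \dots, Y_m$ be the partial sums of a randomly signed sum of variance~$\beta^2$.
Then for every $D > 0$,
\[
  \Pr\bigl[\, \max_j Y_j < D \,\bigr] \ge \frac{D}{\sqrt{D^2 + 3\beta^2}} \, .
\]
\end{lemma}

\begin{proof}
Let $L = \sqrt{D^2 + 3\beta^2}$, let $D_j = D - Y_j$, and let $t_j$ be the variance of $Y_m - Y_j$.
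Then $Z_j = D_j (3L^2 - D_j^2 - 3t_j)$ is a martingale with $Z_0 = 2DL^2$.
Stop it the first time that $D_j \le 0$.
At that time $\abs{D_j}$ is at most the size of the $j$th step, so $D_j^2 + 3t_j \le 3\beta^2$ and $Z_j \le 0$.
If that time never comes, then $Z_m = D_m(3L^2 - D_m^2) \le 2L^3$.
Hence the latter event has probability at least $D/L$.
\end{proof}

The next lemma shows why the two directions compensate each other.

\begin{lemma} \label{lemma:high}
If $u \ge \frac56$, then $P + P^* > \frac12$.
\end{lemma}

\begin{proof}
Let $d = 1-u$ and $N = (1+u)/(1-u) \ge 11$.
Let $X$ and $Y$ be the signed sums over $A$ and~$B$, with variances $\alpha^2$ and~$\beta^2$.
Note that $\alpha^2 + \beta^2 = Nd^2 = 4N/(N+1)^2$.
Let $Y_0 = 0, Y_1, \dots$ be the partial sums over~$B$.
By symmetry, take the sign of $u$ to be positive.
The forward walk stays in $(-1,1)$ if
\begin{enumerate}
\item[(i)] all partial sums over $A$ lie in $(-1,1)$;
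\item[(ii)] $X + Y_j < d$ for all $j \ge 0$;
\item[(iii)] $X + Y_j > -1-u$ for all $j \ge 0$.
\end{enumerate}
By Doob's inequality, (i) fails with probability at most $\E X^4 \le 3\alpha^4$.
By the maximal form of Hoeffding's inequality, (iii) fails with probability at most $e^{-N/2}$.

Let $q(D) = \Pr[\max_j Y_j < D]$.
Negating all the signs in $A$ preserves~(i), so
\[
  \Pr[\text{(i) and (ii)}] = \tfrac12 \, \E\bigl[ \bigl( q(d + \abs{X}) + q(d - \abs{X}) \bigr) 1_{\text{(i)}} \bigr].
\]
For $x \ge 0$, define
\[
  G_B(x) = \max\bigl\{ \gamma_B, \, \Pr[\abs{Y} \le x] \bigr\},
  \qquad \text{where } \gamma_B = \frac{2d}{\sqrt{4d^2 + 3\beta^2}} \, .
\]
We claim that $q(d+x) + q(d-x) \ge G_B(x)$.
The bound $\gamma_B$ follows from Lemma~\ref{lemma:cubic}, whose right side is nondecreasing and subadditive in~$D$.
The other bound follows from L\'evy's inequality $1 - q(d+x) \le \Pr[\abs{Y} \ge d+x]$.
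Since $G_B \le 1$, we get
\[
  P \ge \tfrac12 \, \E\, G_B(\abs{X}) - \tfrac32 \alpha^4 - e^{-N/2}.
\]
The same bound holds for $P^*$ with the two blocks exchanged.

Realize $\abs{X}$ and $\abs{Y}$ as nondecreasing functions of independent uniform variables $U$ and $V$ on $[0,1]$.
Then $\E\, G_B(\abs{X})$ and $\E\, G_A(\abs{Y})$ are the probabilities of the events
\[
  \{ V \le \gamma_B \text{ or } \abs{Y} \le \abs{X} \}
  \quad \text{and} \quad
  \{ U \le \gamma_A \text{ or } \abs{X} \le \abs{Y} \}.
\]
At least one of them always occurs, and both occur with probability at least $\gamma_A \gamma_B$.
Therefore
\[
  2(P + P^*) - 1 \ge \gamma_A \gamma_B - 3(\alpha^4 + \beta^4) - 4e^{-N/2}.
\]
With $p = \alpha^2 \beta^2 / (\alpha^2 + \beta^2)^2 \in [0, \frac14]$, it remains to show that
\[
  \frac{4}{\sqrt{16 + 12N + 9N^2 p}} > \frac{48 N^2}{(N+1)^4} (1 - 2p) + 4e^{-N/2}.
\]
After multiplication by~$N$, the left side increases and the right side decreases for $N \ge 11$.
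So take $N = 11$.
The right side is then less than $x = 0.3 - 0.55p$, and the left side equals $4/\sqrt{742 - 1980x}$.
We are done, because
\[
  x^2 (742 - 1980x) \le \frac{4}{27} \cdot \frac{742^3}{1980^2} < 16. \qedhere
\]
\end{proof}

For smaller $u$ we adapt the classical eigenfunction method for absorbed walks. Define
\[
  \phi(x) = \cos \frac{\pi x}{2}, \qquad \chi(x) = 2\cos \pi x - 1 = 4\phi(x)^2 - 3,
\]
\[
  f_\lambda(x) = \cos\frac{\pi x}{2} - \lambda \cos\frac{3\pi x}{2} = \phi(x) \bigl( 1 - \lambda \chi(x) \bigr).
\]
For $\abs{x}<1$, let $T_v f(x) = \frac12 f(x+v) + \frac12 f(x-v)$, where a term is omitted if its argument is outside $(-1,1)$.
These operators preserve inequalities, and $P = (T_{v_1} \cdots T_{v_n} 1)(0)$.
Call $\lambda$ \emph{admissible} if $-\frac13 \le \lambda \le 1$.
In that case $f_\lambda(x) \le 0$ for $1 \le \abs{x} \le 2$, so the addition formula gives
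\begin{equation} \label{eq:step}
  T_v f_\lambda \ge \phi(v) \, f_{\lambda \chi(v)} \qquad \text{on } (-1,1).
\end{equation}

We have $1 \ge c f_\lambda$ on $(-1,1)$ for each of the \emph{starting pairs}
\[
  (c, \lambda) = (1, 0), \quad \Bigl( \frac{10}{9}, \frac{1}{10} \Bigr), \quad
  (c_z, \lambda_z) = \Bigl( \frac{12z^2 - 3}{8z^3}, \frac{1}{12z^2 - 3} \Bigr)
  \quad \text{with } \frac{\sqrt3}{2} \le z \le 1.
\]
Indeed, the corresponding functions $cf_\lambda$ are $\phi$, $\frac19 \phi (13 - 4\phi^2)$, and $\frac32 (\phi/z) - \frac12 (\phi/z)^3$.
The choice $z = \sqrt3/2$ gives the pair $(2/\sqrt3, \frac16)$.

Let $\Pi = \prod \phi(v_i)$ and $R = \prod \chi(v_i)$.
A \emph{subproduct} is a product of $\chi(v_i)$ over a subset of the indices.
Begin with a starting pair, apply \eqref{eq:step} to $v_n, \dots, v_1$ in turn, and evaluate at~$0$.
If $\lambda$ times every subproduct is admissible, we obtain
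\begin{equation} \label{eq:whole}
  \min\{P, P^*\} \ge c \, \Pi \, (1 - \lambda R).
\end{equation}

A long step overshoots the boundary, which leaves some slack in~\eqref{eq:step}.
The following lemma spends that slack on raising the parameter.

\begin{lemma} \label{lemma:tilt}
Let $\frac13 < v \le \frac56$.
Let $\xi = \chi(1-v) = -\chi(v) - 2$ and $k = \xi(\xi+2)/6$.
Let $\ell = 0$ if $v < \frac23$, and $\ell = \max\{k, \frac16\}$ otherwise.
If $-\frac13 \le \lambda \le \frac16$ and $\max\{0, \lambda\chi(v)\} \le \mu \le \ell$, then
\[
  T_v f_\lambda \ge \phi(v) \, \frac{1 + 6k\lambda}{1 - \mu\xi} \, f_\mu \qquad \text{on } (-1,1).
\]
\end{lemma}

\begin{proof}
Note that $-2 < \xi \le \sqrt3 - 1$ and $-\frac16 \le k \le \frac13$.
The right side at $x$ equals
\[
  \phi(v) \bigl[ f_{\lambda\chi(v)}(x) + \Delta \, \phi(x) (\xi - \chi(x)) \bigr],
  \qquad \text{where } \Delta = \frac{\mu + \lambda(\xi+2)}{1 - \mu\xi} \ge 0.
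\]
If $\abs{x} \le 1-v$, then $\chi(x) \ge \xi$ and \eqref{eq:step} suffices.
By symmetry, let $1 - v < x < 1$.
There $T_v f_\lambda(x) = \phi(v) f_{\lambda\chi(v)}(x) - \frac12 f_\lambda(x+v)$.
With $\theta = \frac{\pi}{2}(1-v)$ and $\omega = \pi(x+v-1)$, we have $\phi(v) = \sin\theta$ and
\begin{align*}
  -f_\lambda(x+v) &= \sin(\omega/2) \bigl( 1 + \lambda(1 + 2\cos\omega) \bigr), \\
  \phi(x)(\xi - \chi(x)) &= 2\sin(\omega/2) \bigl( \sin(3\theta + \omega) + \sin\theta \bigr).
\end{align*}
So we need
\begin{equation} \label{eq:omega}
  1 + \lambda(1 + 2\cos\omega) \ge 4\Delta \sin\theta \, \bigl( \sin(3\theta + \omega) + \sin\theta \bigr).
\end{equation}
The coefficient of $\Delta$ is positive, and $\Delta$ increases with~$\mu$ because $1 + 6k\lambda > 0$.
So take $\mu = \ell$.
Both sides are then affine in~$\lambda$, which lies between $-\ell/(\xi+2)$ and~$\frac16$.
At the left endpoint, $\Delta = 0$ and $\lambda \ge -\frac16$, so \eqref{eq:omega} holds.
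It remains to treat $\lambda = \frac16$.

Let $K = 4\Delta\sin\theta$.
We have $4\sin^2\theta = 1 - \xi$ and $\sin 3\theta = (\xi+2)\sin\theta$.
In particular, $K\sin\theta = (1-\xi)\Delta$.
This is at most $\frac38$ if $\ell = 0$, and at most $\ell + \frac{\xi+2}{6} < 1$ otherwise.
Maximizing $K \sin(3\theta+\omega) - \frac13\cos\omega$ over $\omega$, we see that \eqref{eq:omega} follows from
$(\frac76 - K\sin\theta)^2 \ge K^2 - \frac23 K \sin 3\theta + \frac19$.
This simplifies to
\begin{equation} \label{eq:poly}
  (1-\xi) \Delta \, \bigl[ (3+\xi)\Delta + 1 - \tfrac23 \xi \bigr] \le \tfrac54 .
\end{equation}
If $\ell = 0$, then $\Delta = (\xi+2)/6$ and $\xi \le 0$.
The bracket is at most $\frac{10}{3}$, so \eqref{eq:poly} holds.
If $\ell = \frac16$, then $\Delta = (3+\xi)/(6-\xi)$ and $\xi \ge 0$.
Now \eqref{eq:poly} becomes $144\xi + 159\xi^2 + 52\xi^3 + 20\xi^4 \ge 0$.
Finally, if $\ell = k \ge \frac16$, then $\Delta = (\xi+1)(\xi+2)/(6 - 2\xi^2 - \xi^3)$, and \eqref{eq:poly} becomes
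\[
  252 - 312\xi - 252\xi^2 + 52\xi^3 + 208\xi^4 + 132\xi^5 + 47\xi^6 + 8\xi^7 \ge 0.
\]
At $\xi = \sqrt3 - 1$, this polynomial exceeds $4$ and its derivative is below~$-13$.
The coefficients of the derivative change sign only once, so the polynomial decreases on $[0, \sqrt3-1]$.
\end{proof}

Call a weight \emph{big} if it exceeds~$\frac13$, and \emph{small} otherwise.
Thus $\chi(v) < 0$ exactly when $v$ is big.
Let $y(v) = 4\sin^2 \pi v - 3$; in Lemma~\ref{lemma:tilt} we have $6k = -y(v)$.
Suppose that the last big weight $w$ is at most~$\frac23$, so that $0 \le y(w) \le 1$.
The weights after $w$ multiply the parameter by a number in $[0,1]$.
Using Lemma~\ref{lemma:tilt} at $w$ with $\mu = 0$, we get, for every starting pair,
\begin{equation} \label{eq:last}
  P \ge c \, \Pi \, \bigl( 1 - \lambda y(w) \bigr).
\end{equation}

We will estimate $\Pi$ and $R$ by concavity.
The function $\log\phi(\sqrt t\,)$ is strictly concave on $[0,1)$.
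So $\Pi$ decreases when the list of squared weights is replaced by a different list that majorizes it.
Let $\kappa = \frac92 \log\frac43$ and $J(v) = \phi(v) e^{\kappa v^2}$, so that $\Pi = e^{-\kappa} \prod J(v_i)$.
Since $J(0) = J(\frac13) = 1$, the function $J$ exceeds $1$ on $(0,\frac13)$ and decreases on $[\frac13,1)$.
Also,
\begin{equation} \label{eq:H}
  J(v)^2 / \sin \pi v \quad \text{is strictly decreasing on } (0,1).
\end{equation}
Indeed, its logarithmic derivative is $4\kappa v - \pi/\sin\pi v$, and $x \sin x < 1.9 < \pi^2/(4\kappa)$ on $[0,\pi]$.

The function $s(t) = -\chi(\sqrt t\,)$ is increasing and strictly concave on $[0,1]$.
Small weights satisfy $1 - \pi^2 v^2 \le \chi(v) \le 1 - 9v^2$.
Suppose that $j \ge 2$ big weights have squares adding up to at most~$T$.
By Jensen's inequality, their subproduct has absolute value at most $s(T/j)^j$.
If $t$ lies between $T/j$ and one of these squares, then concavity of $\log s$ improves the bound to
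\begin{equation} \label{eq:jensen}
  s(t) \, s\Bigl( \frac{T-t}{j-1} \Bigr)^{j-1}.
\end{equation}

The next lemma disposes of a case in which the parameter $\frac16$ could become inadmissible.

\begin{lemma} \label{lemma:three}
If there are exactly three big weights and their subproduct is less than~$-2$, then $P, P^* > \frac14$.
\end{lemma}

\begin{proof}
Since $s(\frac13)^3 < 3.3$, all subproducts lie in $[-3.3, 9]$.
So \eqref{eq:whole} gives the lower bound $\frac19 \Pi (10 - R)$, where $R \le 0$.
We have $s(\frac{3}{16}) s(\frac{13}{32})^2 < 1.97$ and $s(\frac{9}{16}) s(\frac{7}{32})^2 < 1.54$.
By \eqref{eq:jensen}, the squares of the big weights lie between $\frac{3}{16}$ and~$\frac{9}{16}$.

If $u \le \frac23$, then the squared weights are majorized by $(\frac49, \frac{53}{144}, \frac{3}{16})$.
Hence $\Pi > 0.2251$ and $\frac{10}{9}\Pi > \frac14$.

If $u > \frac23$, then they are majorized by $(\frac{9}{16}, \frac14, \frac{3}{16})$, so $\Pi > 0.21$.
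Since $s(\frac49) s(\frac14)^2 = 2$, the bound \eqref{eq:jensen} shows that the big squares add up to more than~$\frac{17}{18}$.
Hence $R < -2(1 - \pi^2/18) < -0.9$, and $\frac19 \Pi (10 - R) > 0.254$.
\end{proof}

We turn to the range that contains both cases of equality.

\begin{lemma} \label{lemma:low}
If $u \le \frac23$, then $P + P^* \ge \frac12$.
Equality is possible only if the weights are $\frac12, \frac12, \frac12, \frac12$ or some ordering of $\frac23, \frac23, \frac13$.
\end{lemma}

\begin{proof}
Let $m$ be the number of big weights.
If $m = 0$, then $P, P^* \ge \Pi \ge e^{-\kappa} > \frac14$.

Suppose that $m$ is $1$ or~$3$, so that $R \le 0$.
By Lemma~\ref{lemma:three}, we may assume that all subproducts lie in $[-2,4]$.
The squared weights are strictly majorized by $(\frac49, \frac49, \frac19)$, so $\Pi > \sqrt3/8$.
The pair $(2/\sqrt3, \frac16)$ in \eqref{eq:whole} gives $P, P^* > \frac14$.

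Suppose that $m = 2$, and let the big weights be $w'$ and~$w$, in that order.
Taking $(c_z, \lambda_z)$ with $z = \sin\pi w$ in \eqref{eq:last} gives $P \ge \Pi/\sin\pi w$.
Likewise $P^* \ge \Pi/\sin\pi w'$.
By the AM--GM inequality and \eqref{eq:H},
\[
  P + P^* \ge \frac{2e^{-\kappa} J(w) J(w')}{\sqrt{\sin\pi w \, \sin\pi w'}}
  \ge \frac{2e^{-\kappa} J(\frac23)^2}{\sin\frac{2\pi}{3}} = \frac12 \, .
\]
Equality requires $w = w' = \frac23$ and that every small weight be~$\frac13$.

Finally, suppose that $m \ge 4$. Let $z = 4\Pi$.
If $z > 1$, then the pair $(1,0)$ suffices, so assume that $z \le 1$.
The squared weights are majorized by $(\frac49, \frac13, \frac19, \frac19)$, which gives $z^2 > 0.85$ and $\lambda_z < 1/7.2$.
Since $s(\frac{8}{27})^3 < 2.1$ and $s(\frac14) = 1$, all subproducts lie in $[-2.1, 4]$.
So \eqref{eq:whole} applies to $(c_z, \lambda_z)$ and gives
\[
  4\min\{P, P^*\} \ge \frac32 - \frac{3+R}{8z^2} \, .
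\]
By convexity, $z^{12} \le 4z^2 - 3$ for $0.85 \le z^2 \le 1$, with equality only at $z=1$.
It is therefore enough to prove that $R \le z^{12}$.
Equality in the lemma will then force $R = 1$, which by Jensen's inequality happens only for four weights equal to~$\frac12$.

On $(\frac13, \frac23]$, consider
\[
  F(v) = 8\pi \bigl( v^2 - \tfrac14 \bigr) - \log(1 - 2\cos\pi v) + 6\log(1 + \cos\pi v).
\]
Its second derivative
\[
  F''(v) = 16\pi + \frac{2\pi^2 (2 - \cos\pi v)}{(1 - 2\cos\pi v)^2} - \frac{6\pi^2}{1 + \cos\pi v}
\]
is decreasing, and is positive at~$\frac12$.
Also $F(\frac12) = F'(\frac12) = 0$ and $F(\frac23) = 7(\frac{2\pi}{9} - \log 2) > 0$.
Hence $F \ge 0$.
With $\psi(v) = 4^{v^2}\phi(v)$, this says that
\[
  \log\abs{\chi(v)} \le 12\log\psi(v) + (8\pi - 12\log 4) \bigl( v^2 - \tfrac14 \bigr).
\]
Summed over the $m \ge 4$ big weights, the last term is at most~$0$.
Small weights satisfy $0 \le \chi \le 1 \le \psi$.
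Thus $R \le \prod \psi(v_i)^{12} = z^{12}$.
\end{proof}

The range $\frac23 < u < \frac56$ remains.
Write $u = \frac23 + \eps$, and let $b$ be the largest of the other weights.
When $b$ is large, second moments are enough.

\begin{lemma} \label{lemma:two}
If $\eps > 0$ and $u + b \ge \frac43 - \frac34\eps^2$, then $P + P^* > \frac12$.
\end{lemma}

\begin{proof}
With probability~$\frac12$, the signs of $u$ and $b$ differ.
Condition on this event, and by symmetry let the earlier sign be positive.
Consider the walk formed by the remaining weights.
The full walk stays in $(-1,1)$ provided that this walk stays in $(-1, 1-u)$ when $u$ comes first, or in $(u-b-1, 1-b)$ when $b$ comes first.
Both intervals have length $2-u$.
Apply Doob's inequality to the squared distance from each midpoint.
The two probabilities of leaving add up to at most
\[
  \frac{8(1 - u^2 - b^2) + u^2 + (u - 2b)^2}{(2-u)^2}
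  = 1 - \frac{8\eta + 6\eps^2 + (2\eta - \eps)^2}{(2-u)^2} \, ,
\]
where $\eta = u + b - \frac43$.
By hypothesis $8\eta + 6\eps^2 \ge 0$, and this cannot vanish when $2\eta = \eps$.
So the total is less than~$1$, and $P + P^* > \frac12 (2-1)$.
\end{proof}

In our last lemma, we apply Lemma~\ref{lemma:tilt} at $u$ and choose $\mu$ so that a loss in one direction cancels against a gain in the other.

\begin{lemma} \label{lemma:middle}
If $\frac23 < u < \frac56$, then $P + P^* > \frac12$.
\end{lemma}

\begin{proof}
We may assume that neither Lemma~\ref{lemma:three} nor Lemma~\ref{lemma:two} applies.
Then $b < b_0$, where $b_0 = \frac23 - \eps$.
The squares of the weights other than $u$ are majorized by $(b_0^2, \frac19 - 2\eps^2)$, so
\[
  \Pi \ge \Pi_0, \qquad \text{where } \Pi_0 = e^{-\kappa} J(u) J(b_0) = \frac{\sqrt3}{8} (2\cos\pi\eps - 1) \, e^{2\kappa\eps^2}.
\]
Take $\xi$, $k$, and $\ell$ from Lemma~\ref{lemma:tilt} with $v = u$; here $\xi>0$.
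Let $r_A$ and $r_B$ be the subproducts over $A$ and~$B$.
Write $x_+ = \max\{x,0\}$.
Our main task is to show that
\begin{equation} \label{eq:goal}
  P + P^* \ge \frac{4\Pi_0}{\sqrt3} \cdot \frac{1 - k^2\rho}{1 - k\xi},
  \qquad \text{where } \rho = \min\{ \xi^2, (r_A r_B)_+ \}.
\end{equation}

\emph{Step 1: admissibility.}
The subproduct of $u$ and any two other big weights is at least~$-2$.
With exactly three big weights, this is our assumption.
With more, it follows from \eqref{eq:jensen} with $T = \frac{17}{18}$ and $t = \frac49$.
Since $\abs{\chi(u)} = \xi + 2 > 2$, at most one other weight has $\abs{\chi} > 1$.
So a subproduct that avoids $u$ and includes at least two big weights has absolute value at most $2/(\xi+2)$.
Consequently, every subproduct avoiding $u$ lies in $[-\sigma, 1]$, where $\sigma = \max\{1, -\chi(b)\} \le 2$.

We claim that $\ell\sigma \le \frac13$.
This is clear unless $k > \frac16$ and $\sigma > 1$, that is, unless $u > \frac34$ and $b > \frac12$.
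In that case $u + b < \frac43 - \frac{1}{192}$, so
\[
  3k + \sigma = \tfrac32 + \sin 2\pi(u - \tfrac34) + 2\sin\pi(b - \tfrac12) \le \tfrac32 + 2\pi(u + b - \tfrac54) < 2.
\]
Hence $3k\sigma < 1$, as claimed.

\emph{Step 2: one direction.}
Fix either direction.
Let $r$ and $r'$ be the subproducts over the blocks that come before and after~$u$ in that direction.
Write the probability of staying in $(-1,1)$ as $(2/\sqrt3) \, \Pi \, M$.
Start from the pair $(2/\sqrt3, \frac16)$.
By \eqref{eq:step}, we reach $u$ with parameter $r'/6$.
Let $\mu_0 = -(\xi+2) r'/6$.
Then
\begin{equation} \label{eq:M}
  M \ge \frac{(1 + kr')(1 - \mu r)}{1 - \mu\xi}
\end{equation}
in each of the following two situations.
\begin{enumerate}
\item[(a)] $\max\{0, \mu_0\} \le \mu \le \ell$. Here we use Lemma~\ref{lemma:tilt} at~$u$. All parameters are admissible, since $\ell\sigma \le \frac13$.
\item[(b)] $r' < 0$ and $\mu = \mu_0$. Here we use \eqref{eq:step} at~$u$, and \eqref{eq:M} reads $M \ge 1 + \frac{\xi+2}{6} rr'$.
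We have $0 < \mu_0 < 1$. Any negative parameter arising after this involves at least two big weights besides~$u$, so it is at least~$-\frac13$ by Step~1.
\end{enumerate}

\emph{Step 3: cancellation.}
Let a bar denote the minimum with~$\xi$.
If $r \le \xi$, then the right side of \eqref{eq:M} is nondecreasing in~$\mu$, and we take $\mu = \max\{k, \mu_0\}$.
If $r > \xi$ and $r' \ge 0$, we take $\mu = 0$.
In both cases,
\[
  M \ge \frac{(1 + k\bar r')(1 - k\bar r)}{1 - k\xi} \, .
\]
Suppose that this applies in both directions.
Then the two values of $M$ add up to at least $2(1 - k^2 \bar r_A \bar r_B)/(1 - k\xi)$.
We have $\bar r_A \bar r_B \le \rho$, unless $r_A$ and $r_B$ are both negative and $r_A r_B > \xi^2$.
In that event, (b) gives $M \ge 1 + k\xi = (1 - k^2\rho)/(1-k\xi)$ in both directions.
Either way, \eqref{eq:goal} holds.

\emph{Step 4: the remaining case.}
After reversing the order if necessary, we have $r_A < 0$ and $r_B > \xi$. Thus $\rho = 0$.
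Let $M$ and $M^*$ correspond to $P$ and~$P^*$. Let
\[
  x = \frac{\xi+2}{6} \abs{r_A} \, r_B, \qquad x_0 = \min\{x, k\}, \qquad
  h = \frac{6\ell}{\xi+2} = \max\Bigl\{ \xi, \frac{1}{\xi+2} \Bigr\}.
\]
Since $\sqrt2 - 1 \le h \le 1$ and $\ell \ge \frac16$, we have
$r_B + h/r_B - \xi + 2\ell\xi \ge 2\sqrt h - \frac23 h > 1$.
Therefore
\begin{align*}
  (1 + kr_B)(1 + \ell\abs{r_A})
  &= 1 + k\xi + k(r_B - \xi) + (h/r_B + \ell\xi) \, x \\
  &\ge 1 + k\xi + (1 - \ell\xi) \, x_0 + \tfrac25 (x - x_0).
\end{align*}
So \eqref{eq:M} with $\mu = \ell \ge k$ gives
\begin{equation} \label{eq:gain}
  M \ge \frac{1 + k\xi}{1 - k\xi} + x - \frac35 (x-k)_+ .
\end{equation}
In the other direction, (b) gives $M^* \ge 1 - x$.

Since $r_A r_B < 0$ and $1 - u^2 < \frac59$, there are one or three big weights besides~$u$.
We claim that
\begin{equation} \label{eq:w}
  M^* \ge 1 - \tfrac16 y(w) \qquad \text{and} \qquad \Pi \ge e^{-\kappa} J(u) J(w),
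\end{equation}
where $w = b$ in the first case and $w = 1/\sqrt3$ in the second.
In the first case, $b$ lies in~$A$, so \eqref{eq:last} applies to the reversed order, and the bound on $\Pi$ is clear.
In the second case, \eqref{eq:jensen} gives $6x \le s(\frac49) s(\frac{5}{27})^3 < 0.37 < y(w)$.
Also, the squares of the other weights are majorized by $(\frac79 - u^2, \frac19, \frac19)$, and $\frac19 < \frac79 - u^2 < w^2$.
This proves~\eqref{eq:w}.

The right side of \eqref{eq:gain} increases with~$x$, so we may replace $x$ there by $\min\{x, \frac16 y(w)\}$.
Adding the better of our two bounds on~$M^*$, we get
\[
  M + M^* \ge \frac{2}{1 - k\xi} - \frac{\delta}{10} \ge \frac{2}{1 - k\xi} \Bigl( 1 - \frac{\delta}{20} \Bigr),
  \qquad \text{where } \delta = (y(w) - 6k)_+ \le 1.
\]
If $\delta = 0$, then \eqref{eq:goal} follows.
Otherwise $6k < 1$, so $u < \frac34$ and $b_0 > \frac{7}{12} > 1/\sqrt3$.
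Thus $w \le b_0$ in both cases.
Also $6k - y(b_0) = 2 - 2\cos 2\pi\eps \ge 0$.
By \eqref{eq:H} and~\eqref{eq:w},
\[
  \frac{\Pi}{\Pi_0} \ge \frac{J(w)}{J(b_0)} \ge \Bigl( \frac{3 + y(w)}{3 + y(b_0)} \Bigr)^{1/4} \ge e^{\delta/16}.
\]
Since $e^{\delta/16} (1 - \delta/20) \ge 1$, we again obtain~\eqref{eq:goal}.

\emph{Step 5: evaluation of \eqref{eq:goal}.}
Let $p = 2 - 2\cos\pi\eps$, so that $0 < p < 0.27$.
Since $p \le \pi^2\eps^2$, we have $e^{2\kappa\eps^2} \ge 1 + 0.26p$.
So \eqref{eq:goal} yields
\[
  2(P + P^*) \ge (1-p)(1 + 0.26p) \, \frac{1 - k^2\rho}{1 - k\xi} \, .
\]
From $\xi = 4\sin\frac{\pi\eps}{2} \sin(\frac\pi3 - \frac{\pi\eps}{2})$ we find that
\[
  \frac{k\xi}{p} = \frac13 \Bigl( 1 + \cos\bigl( \tfrac\pi3 + \pi\eps \bigr) \Bigr) \Bigl( 1 + 2\cos\bigl( \tfrac\pi3 - \pi\eps \bigr) \Bigr).
\]
This is log-concave for $0 \le \eps \le \frac16$, with endpoint values $1$ and $(1+\sqrt3)/3$.
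Hence $k\xi \ge 0.91p$.

If $u \le \frac45$, then $p < 0.173$. Using $\rho \le \xi^2$, we get
\[
  2(P + P^*) \ge (1-p)(1 + 0.26p)(1 + 0.91p) = 1 + p \, (0.17 - 0.9334p - 0.2366p^2) > 1.
\]
If $u > \frac45$, then $\frac{11}{36} < 1 - u^2 < 0.36$.
The product $r_A r_B$ can be positive only if it involves zero or two big weights.
So $\rho \le \max\{ e^{-11/4}, s(0.18)^2 \} < 0.28$, and $k^2\rho = \frac{\xi+2}{6} \rho \, k\xi \le 0.13 \, k\xi$.
Therefore
\[
  2(P + P^*) \ge \frac{(1-p)(1 + 0.26p)(1 - 0.12p)}{1 - 0.91p}
  \ge 1 + \frac{p \, (0.05 - 0.1712p)}{1 - 0.91p} > 1. \qedhere
\]
\end{proof}

We can now assemble the three ranges of~$u$.

\begin{proof}[Proof of Main Theorem]
Delete the zero weights and replace the others by their absolute values.
If at most one weight remains, then $P = P^* = 1$.
Otherwise, scale the weights up until their squares add up to~$1$.
They stay below~$1$, and neither probability increases.
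Lemmas \ref{lemma:high}, \ref{lemma:low}, and~\ref{lemma:middle} now give $P + P^* \ge \frac12$.

For equality, the scaled weights must be among those listed in Lemma~\ref{lemma:low}.
A direct count gives $P = P^* = \frac14$ for $(\frac12, \frac12, \frac12, \frac12)$ and for $(\frac23, \frac13, \frac23)$.
It gives $P + P^* = \frac34$ for $(\frac23, \frac23, \frac13)$ and its reverse.
Shrinking either extremal sequence by a factor less than $1$ makes $P \ge \frac34$, so in a case of equality no scaling took place.
\end{proof}

\section{Sharpness of the bound}

The two cases of equality rely on walks that touch $\pm 1$.
For the closed interval we need a different family of examples.

\begin{proof}[Proof of Corollary]
If some $\abs{v_i} = 1$, then the other weights vanish and the walk never leaves $[-1,1]$.
Otherwise the bound $\frac12$ follows from the Main Theorem.
Pairing each order with its reverse gives the bound~$\frac14$.

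For sharpness, take $N$ weights equal to $h = 1/(2N)$, and insert the weight $u = \sqrt{1 - Nh^2}$ after the first $i$ of them.
Then $0 < 1 - u < h$ and $Nh < 1$.
By symmetry, take the sign of $u$ to be positive.
Let $W_j$ be the sum of the signs of the first $j$ weights equal to~$h$.
All partial sums lie in $[-1,1]$ if and only if $W_j \le 0$ for $i \le j \le N$.
Let $N \to \infty$ with $i/N \to t \in (0,1)$.
By Donsker's theorem and the arcsine law for the last zero of Brownian motion, the probability of this event tends to
\[
  \frac{1}{\pi} \arcsin\sqrt t .
\]
This limit is arbitrarily small for small~$t$, so a fixed order admits no positive bound.
Reversal replaces $t$ by $1-t$, and the two limits add up to exactly $\frac12$ for every~$t$.
For a random order, $i$ is uniform on $\{0, \dots, N\}$, and the probability tends to
$\int_0^1 \frac1\pi \arcsin\sqrt t \, dt = \frac14$.
\end{proof}

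\end{document}
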